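# Convexifying conically independent constraints of a compact convex feasible set: existence and sharp regularity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a compact convex feasible set with nonempty interior, described by finitely many nonconvex inequalities. We ask whether the constraint functions can be replaced by convex ones with the same active sets and the same KKT points. The answer is positive if no active gradient is a nonnegative combination of the others; no curvature is assumed. Constraints of class $C^k$, $2\le k\le\infty$, then become convex *on the feasible set*, and stay $C^k$, after multiplication by positive functions. These can be chosen rational for polynomial constraints. Convexity *on the whole space* can also be achieved, even for discontinuous constraints that are upper semicontinuous where inactive and whose convexificators span continuously varying rays. This costs regularity: $\alpha$-Hölder normals give gradients with modulus of continuity $r^\alpha\log(1/r)$, and analytic constraints give Lipschitz gradients. Examples in $\mathbb R^3$ show that these results are sharp among convex descriptions with a Slater point. The logarithm cannot be improved, even with more constraints and bounded auxiliary variables, and for $\alpha=1$ even for $C^\infty$ data. Polynomial constraints need not have a convex $C^2$ replacement in the same variables. Under Lasserre's nondegeneracy condition alone, they need not have a differentiable one.

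**Keywords** Convex feasible set · Nonconvex constraints · Convexificator · KKT conditions · Convex extension

## 1 Introduction

This article starts from the work of Lasserre (2010) and of Kabgani, Soleimani-damaneh and Zamani (2017) on the problem

$$\min f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\quad i\in I:=\{1,\dots,m\},\tag{1}$$

whose feasible set
$$K:=\{x\in\mathbb R^n: g_i(x)\le0,\ i\in I\}$$
is convex although the functions $g_i$ need not be. Fractional constraints, quasiconvex constraints and constraints on distribution functions lead to such problems.

Lasserre (2010) proved that, for differentiable data and a convex objective, the KKT conditions characterize optimality if Slater's condition holds and no active gradient vanishes. Dutta and Lalitha (2013) and Martínez-Legaz (2015) treated nonsmooth constraints. Kabgani et al. (2017) reached discontinuous ones, by expressing the normal cone of $K$ through upper regular convexificators. All these results say that (1) behaves like a convex program. They leave open whether it *is* one, written with the wrong functions.

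A single convex function, such as a gauge, always describes $K$. It is nondifferentiable at every corner, however, and the individual constraints and their multipliers are lost. We ask for smooth convex functions $h_1,\dots,h_m$ such that $h_i$ is active exactly where $g_i$ is, with the same normal direction.

Two cases are known. A convex body with smooth boundary has a smooth convex defining function (see Herbig and McNeal 2012). Helton and Nie (2010) make polynomial constraints convex on $K$ by positive multipliers, under a strict curvature hypothesis. The difficulty lies where corners meet vanishing curvature.

We settle this case for convex bodies under *conic independence*: no active normal is a nonnegative combination of the other active normals. This condition lies between the linear independence constraint qualification (LICQ) and Lasserre's condition. The answer depends on where the $h_i$ are required to be convex.

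| Constraints | $h_i$ convex on | Regularity of $h_i$ |
|---|---|---|
| $C^k$, $2\le k\le\infty$ | $K$ | $C^k$ (Theorem 1) |
| analytic; polynomial | $K$ | analytic; rational (Theorem 2) |
| continuous normals | $\mathbb R^n$ | $C^1$ (Theorem 3) |
| $\alpha$-Hölder normals, $0<\alpha\le1$ | $\mathbb R^n$ | gradient modulus $r^\alpha\log(1/r)$ (Theorem 3) |
| analytic | $\mathbb R^n$ | $C^{1,1}$ (Theorem 3) |

We then give three counterexamples in $\mathbb R^3$, all concerning convex descriptions with a Slater point. The modulus in the fourth row is optimal, even if more constraints and bounded auxiliary variables are allowed (Theorem 4). In particular, $C^\infty$ constraints satisfying LICQ can describe a convex body that has no such description with Lipschitz gradients. In the last row, $C^{1,1}$ cannot be replaced by $C^2$ (Theorem 5). If conic independence fails at a single point, a differentiable convex description may not exist at all (Theorem 6).

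The last three rows are related to the extension of convex functions. Azagra and Mudarra (2017) and Azagra et al. (2018) characterize the jets that have convex $C^1$ or $C^{1,\omega}$ extensions, and we use the envelope formula of the latter paper. Higher smoothness is studied in Azagra and Mudarra (2019). Drori (2020) showed that a convex function with Lipschitz gradient on a convex domain may have no convex extension with the same Lipschitz constant. We find that it may have none with any constant, and that the exact loss on a convex body is one logarithm (Corollary 1 and Theorem 4).

Section 2 collects preliminaries. Section 3 states the assumptions and describes the active sets. Convexity on $K$ is obtained in Sect. 4. Convexity on $\mathbb R^n$, with its consequences for KKT multipliers, is obtained in Sect. 5. Section 6 contains the counterexamples.

## 2 Preliminaries

We assume $n\ge2$ and write $|\cdot|$ for the Euclidean norm. A *convex body* is a compact convex set with nonempty interior. The normal cone of $K$ at $x$ is $N_K(x)$, and $K^\circ:=\{\mu:\langle\mu,x\rangle\le1\ \forall x\in K\}$. The convex cone generated by $S$ is $\operatorname{cone}S$, with $\operatorname{cone}\emptyset=\{0\}$. The letters $C,c$ denote positive constants that may change from line to line.

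A *modulus* is a continuous, concave, nondecreasing function $\eta:[0,\infty)\to[0,\infty)$ vanishing only at $0$. It satisfies $\eta(tr)\le\max\{1,t\}\eta(r)$. A function is of class $C^{1,\eta}$ if $|\nabla h(x)-\nabla h(y)|\le C\eta(|x-y|)$ on each compact set. For $0<\alpha\le1$ we use the modulus
$$\eta_\alpha(r):=r^\alpha\big(\alpha^{-1}+\log(1/r)\big)\quad(0<r\le1),\qquad \eta_\alpha(r):=\alpha^{-1}\quad(r\ge1).$$

The next lemma adapts the construction of Azagra et al. (2018); see also Kirchheim and Kristensen (2001).

**Lemma 1** *Let $\eta$ be a modulus, $\mathcal L$ a nonempty family of affine functions, and $Z\subseteq\mathbb R^n$ a nonempty set. Suppose that $b_z\in\mathbb R$ and $\xi_z\in\mathbb R^n$ satisfy, for some $C\ge1$,*
$$b_z\ge\ell(z),\qquad |\xi_z-\nabla\ell|\le C\Big(\frac{b_z-\ell(z)}r+\eta(r)\Big)\qquad(z\in Z,\ \ell\in\mathcal L,\ r>0).$$
*Then there is a convex $h\in C^{1,\eta}(\mathbb R^n)$ with $h\ge\ell$ for all $\ell\in\mathcal L$ and $h(z)\le b_z$ for all $z\in Z$.*

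*Proof* Let $\Phi(v):=\int_0^{|v|}\eta$, so that $\Phi(v)\ge|v|\eta(|v|)/2$. Put
$$q_z(x):=b_z+\langle\xi_z,x-z\rangle+2C^2\Phi(x-z).$$
The hypothesis with $r=C|x-z|$ gives $q_z\ge\ell$. Hence the convex envelope $h$ of $q:=\inf_zq_z$ satisfies $h\ge\ell$ and $h(z)\le b_z$.

Concavity of $\eta$ gives $|\nabla\Phi(v)-\nabla\Phi(w)|\le5\eta(|v-w|)$. Therefore
$$q_z(x+v)+q_z(x-v)-2q_z(x)\le C'|v|\eta(|v|),$$
with $C'$ independent of $x,z,v$. This inequality passes to the infimum $q$. It passes to $h$ by translating all points of a convex combination by $\pm v$. Consequently
$$h(x+v)\le h(x)+\langle p,v\rangle+C'|v|\eta(|v|)\qquad(p\in\partial h(x)).$$
Let $p'\in\partial h(x')$ and $|v|=r\ge|x-x'|$. Comparing the lower bound for $h(x'+v)$ from $x'$ with the upper bound from $x$ gives $\langle p'-p,v\rangle\le4C'r\eta(r)$. Thus $h$ is differentiable and of class $C^{1,\eta}$. □

If the vectors $\xi_z$ and $\nabla\ell$ are bounded, it suffices to check the hypothesis for $r\le1$.

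For analytic data we need the following known fact. It follows from the Noetherian property of the ring of holomorphic germs, Cartan's division theorem with bounds, and Cauchy's estimates; see Hörmander (1990, Sect. 6.3) and Françoise and Yomdin (1997).

**Lemma 2** *Let $\sum_kc_k(\lambda)s^k$ be holomorphic in $(\lambda,s)$ near $(\lambda_0,0)$. There are $N$, $C$ and a neighbourhood of $\lambda_0$ on which $|c_k(\lambda)|\le C^{k+1}\max_{j\le N}|c_j(\lambda)|$ for all $k$.*

## 3 Convexificators and conic independence

**Definition 1** (Jeyakumar and Luc 1999) A closed set $\partial^*g(x)$ is an *upper regular convexificator* (URC) of $g$ at $x$ if
$$\limsup_{t\downarrow0}\frac{g(x+td)-g(x)}t=\sup_{\zeta\in\partial^*g(x)}\langle\zeta,d\rangle\qquad\text{for all }d.$$

Put $F_i:=\{x\in K:g_i(x)=0\}$ and $I(x):=\{i:x\in F_i\}$.

**Assumption 1** The set $K$ is a convex body. Each $g_i$ is upper semicontinuous at the points of $K\setminus F_i$. At each $x\in F_i$ it has a nonempty URC contained in a ray $\{t\nu_i(x):t>0\}$, where the unit vector $\nu_i(x)$ depends continuously on $x\in F_i$.

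For $C^1$ constraints describing a convex body, this is exactly Lasserre's condition $\nabla g_i\ne0$ on $F_i$, with $\nu_i=\nabla g_i/|\nabla g_i|$. The assumption also allows $g_i$ to jump across the boundary of $K$.

Upper semicontinuity implies that each $F_i$ is compact and that every boundary point of $K$ lies in some $F_i$. After a translation we assume $0\in\operatorname{int}K$.

Theorem 2 of Kabgani et al. (2017) applies to a convex $K$ with nonempty interior, at a point where the inactive constraints are upper semicontinuous and the active ones have URCs not containing $0$. It states that the normal cone is the closed convex cone generated by these URCs. Here it reads
$$N_K(x)=\operatorname{cone}\{\nu_i(x):i\in I(x)\}.\tag{2}$$
In particular, $\langle\nu_i(x),x\rangle>0$ on $F_i$.

**Definition 2** The *conic independence constraint qualification* (CICQ) holds at $x\in K$ if
$$\nu_i(x)\notin\operatorname{cone}\{\nu_j(x):j\in I(x),\ j\ne i\}\qquad\text{for every }i\in I(x).$$

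LICQ implies CICQ. The converse fails: the facet inequalities of every full-dimensional polytope satisfy CICQ. For $C^n$ constraints, LICQ holds on the whole feasible set for almost every right-hand side (Spingarn and Rockafellar 1979; Bolte et al. 2018, Theorem 2.7).

**Assumption 2** CICQ holds at every point of $K$.

The set $F_i$ is usually far from convex. Locally, however, it is a graph over a convex domain when seen from a suitable direction.

**Lemma 3** *Let Assumptions 1 and 2 hold, let $x_0\in F_i$, and let $\omega$ be a modulus of continuity of $\nu_i$. There are a unit vector $d$ and $\gamma>0$ with the following properties, for every sufficiently small closed ball $U$ centred at $x_0$. Let $\Pi$ be the orthogonal projection onto $d^\perp$, let $\Omega:=\Pi(K\cap U)$, and let $z^+$ be the last point of $K$ on the ray $z+\mathbb R_+d$.*

1. *If $z\in K\cap U$, then $z^+\in F_i$ and $\langle\nu_i(z^+),d\rangle\ge\gamma$. If moreover $z\in F_i$, then $z^+=z$.*
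2. *With $u=\Pi z$ we have $z^+=u-\varphi(u)d$, where $\varphi$ is convex on the convex body $\Omega\subset d^\perp$. The vector $p(u):=\Pi\nu_i(z^+)/\langle\nu_i(z^+),d\rangle$ is a subgradient of $\varphi$ at $u$, and $p$ has modulus $C\omega$.*
3. *If $g_i$ is $C^2$, then $\nabla^2g_i(x_0)$ is positive semidefinite on $\nu_i(x_0)^\perp$. If $g_i$ is analytic, then $\varphi$ extends analytically to a neighbourhood of $\Omega$, with $\nabla\varphi=p$ on $\Omega$.*

*Proof* By CICQ and Farkas' lemma, some $d_1$ satisfies $\langle\nu_i(x_0),d_1\rangle>0\ge\langle\nu_j(x_0),d_1\rangle$ for all other active $j$. Let $d$ be the direction of $d_1-\varepsilon x_0$, with $\varepsilon>0$ small, so that all these inequalities become strict. There are a neighbourhood $U'$ of $x_0$ and $\gamma>0$ such that
$$\langle\nu_i,d\rangle\ge\gamma\ \text{ on }F_i\cap U',\qquad\langle\nu_j,d\rangle<0\ \text{ on }F_j\cap U'\quad(j\ne i).$$

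The supporting inequality at $x_0$ gives $|z^+-z|\le|z-x_0|/\gamma$. So $z,z^+\in U'$ if $U$ is small. If $i\notin I(z^+)$, then by (2) the vector $d$ has a negative inner product with every nonzero normal at $z^+$. It is then a feasible direction at $z^+$, which is impossible. If $z\in F_i$, then $\langle\nu_i(z),d\rangle>0$ forces $z^+=z$. This proves the first assertion.

The function $\varphi(u)=\min\{t:u-td\in K\}$ is convex, and the supporting inequality at $z^+$ says that $p(u)$ is a subgradient. Since $|p|\le1/\gamma$, the function $\varphi$ is Lipschitz on $\Omega$. So is the map $u\mapsto z^+$, and hence $p$ has modulus $C\omega$.

In the smooth cases, $\varphi$ agrees on $\Omega$ with the implicit function defined by $g_i(u-td)=0$. Its Hessian is positive semidefinite in the interior of $\Omega$, hence on $\Omega$. Differentiating the implicit equation twice gives the claim on $\nabla^2g_i(x_0)$. □

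## 4 Convexity on the feasible set

In this section Assumptions 1 and 2 are in force. For $y\in F_j$ put
$$\mu_j(y):=\nu_j(y)/\langle\nu_j(y),y\rangle\in K^\circ.$$
We shall replace $g_i$ by an envelope of the weighted supporting functions
$$x\mapsto\frac{\langle\mu_i(y),x\rangle-1}{\psi(\mu_i(y))}.$$
For a smooth body, $\psi=1$ gives the gauge minus one, and $\psi=|\cdot|$ gives the signed distance. Near a corner, these choices may involve points $y$ of $\{g_i=0\}$ outside $K$, where nothing is known about convexity. The following weight avoids such points.

**Lemma 4** *For each $i$ there is a polynomial $\psi$, positive on $\mu_i(F_i)$, such that*
$$\psi(\mu_i(y))+\langle\nabla\psi(\mu_i(y)),\mu_j(y)-\mu_i(y)\rangle<0\qquad(j\ne i,\ y\in F_i\cap F_j).\tag{3}$$

*Proof* By (2), the face $\{\mu\in K^\circ:\langle\mu,y\rangle=1\}$ is the convex hull of the points $\mu_j(y)$, $j\in I(y)$. By CICQ these points are distinct vertices of the face. Thus the compact set $S:=\mu_i(F_i)$ consists of extreme points of $K^\circ$. By compactness, $|\mu_j(y)-\mu_i(y)|\ge\delta$ for some $\delta>0$ and all pairs in (3).

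We use a standard fact from Choquet theory: a continuous function on a compact convex set equals the supremum of its affine minorants at every extreme point. Apply it to $-|\cdot|^2$ on $K^\circ$. Since $S$ is compact, a maximum of finitely many affine minorants exceeds $-|\cdot|^2-\delta^2/4$ on $S$. Smoothing this maximum and subtracting a small constant gives a smooth convex $\chi_0$ such that $\chi:=\chi_0+|\cdot|^2$ satisfies
$$\chi\le0\ \text{ on }K^\circ,\qquad\chi\ge-\delta^2/2\ \text{ on }S.$$
For $\mu=\mu_i(y)$ and $\mu'=\mu_j(y)$, strong convexity yields
$$\langle\nabla\chi(\mu),\mu'-\mu\rangle\le\chi(\mu')-\chi(\mu)-|\mu'-\mu|^2\le-\delta^2/2.$$
Hence $\exp(4\chi/\delta^2)$ satisfies (3). So does any polynomial close enough to it in $C^1(K^\circ)$. □

**Theorem 1** *Let Assumptions 1 and 2 hold, and let the $g_i$ be of class $C^k$, $2\le k\le\infty$. There are positive $C^{k-1}$ functions $a_i$ on a neighbourhood of $K$ such that each $a_ig_i$ is of class $C^k$ and is convex on $K$.*

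*Proof* Fix $i$ and write $g=g_i$, $F=F_i$. If $F=\emptyset$, take $a_i=-1/g$. Otherwise put $q(x):=\langle\nabla g(x),x\rangle$ and $\mu:=\nabla g/q$. Let $\psi$ be as in Lemma 4. Let $\Sigma$ be a small relative neighbourhood of $F$ in $\{g=0\}$, on which $q>0$ and $\psi(\mu)>0$. It is a $C^k$ hypersurface. Along any curve $y$ in $\Sigma$ we have $\langle\mu,y\rangle=1$ and $\langle\mu,\dot y\rangle=0$, and therefore
$$\langle\dot\mu,y\rangle=0.\tag{4}$$

*Step 1: a defining function near $F$.* For $y\in\Sigma$, with $\mu=\mu(y)$, put
$$V(y):=\nabla\psi(\mu)+\kappa(\mu)\,y,\qquad\kappa(\mu):=\psi(\mu)-\langle\nabla\psi(\mu),\mu\rangle.$$
Then $\langle\mu,V\rangle=\psi(\mu)>0$, so $V$ is transversal to $\Sigma$. After shrinking $\Sigma$, the map $(y,\tau)\mapsto x=y+\tau V(y)$, with $|\tau|$ small, is a $C^{k-1}$ diffeomorphism onto a neighbourhood $U$ of $F$. Define $h(x):=\tau$. Then
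$$h(x)=\frac{\langle\mu(y),x\rangle-1}{\psi(\mu(y))}.$$
For fixed $x$, the derivative of the right-hand side with respect to $y$, at $y=y(x)$, is
$$\frac{\langle\dot\mu,x-\tau\nabla\psi(\mu)\rangle}{\psi(\mu)}=\frac{(1+\tau\kappa)\langle\dot\mu,y\rangle}{\psi(\mu)}=0.$$
Consequently
$$\nabla h(x)=\mu(y)/\psi(\mu(y)).\tag{5}$$
The right-hand side is $C^{k-1}$, so $h$ is $C^k$. For small $U$, both $h$ and $g$ are defining functions of $\Sigma$ in $U$ with the same sign. Thus $h=ag$ with $a>0$ of class $C^{k-1}$, and
$$a=1/(q\,\psi(\mu))\quad\text{on }\Sigma.\tag{6}$$

*Step 2: if $x\in K$ is close to $F$, then $y(x)\in F$.* Otherwise there are $j\ne i$ and points $x_l\in K$ converging to some $\bar x\in F$ with $g_j(y(x_l))>0$. Since $y(x_l)\to\bar x$, we have $\bar x\in F_j$. The number $\langle\mu_j(\bar x),V(\bar x)\rangle$ equals the left-hand side of (3), so $\langle\nabla g_j(\bar x),V(\bar x)\rangle<0$. As $g(x_l)\le0$, we have $y(x_l)=x_l+|\tau_l|V(y(x_l))$. Hence $g_j(y(x_l))\le g_j(x_l)\le0$ for large $l$, a contradiction.

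*Step 3: $\nabla^2h\succeq0$ at the points of $K$ close to $F$.* Let $x=y+\tau V(y)$ be such a point, so that $y\in F$. On the tangent space of $\Sigma$ at $y$, the form
$$\langle D\mu(y)v,w\rangle=\nabla^2g(y)[v,w]/q(y)$$
is symmetric and uniformly bounded. It is positive semidefinite by Lemma 3. By (4), $|\dot\mu|$ is at most a constant times the norm of the tangential part of $\dot\mu$. The Cauchy–Schwarz inequality for the form therefore gives
$$|\dot\mu|^2\le C\langle\dot\mu,\dot y\rangle.\tag{7}$$

By (5), $\nabla^2h(x)V(y)=0$. It thus suffices to test the vectors $\dot x=\dot y+\tau\dot V$, which together with $V(y)$ span $\mathbb R^n$. They are tangent to a level set of $h$, so $\langle\mu,\dot x\rangle=0$. Also $\dot V=\kappa\dot y+O(|\dot\mu|)$. From (5) and (7),
$$\psi(\mu)\,\nabla^2h(x)[\dot x,\dot x]=\langle\dot\mu,\dot x\rangle\ge(1+\tau\kappa)\langle\dot\mu,\dot y\rangle-C|\tau||\dot\mu|^2\ge0$$
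for small $|\tau|$.

*Step 4: extension to $K$.* Take an open neighbourhood $U'$ of $F$, with compact closure in $U$, such that $\nabla^2h\succeq0$ on $K\cap U'$. Choose $\varepsilon>0$ with $h<-2\varepsilon$ on $K\cap\operatorname{bd}U'$. Let $\theta$ be smooth, convex and nondecreasing, constant on $(-\infty,-\varepsilon]$, and equal to the identity near $0$. Put $H:=\theta(h)$ on $U'$ and $H:=\theta(-\varepsilon)$ elsewhere.

Then $H$ is $C^k$ near $K$, it is negative on $K\setminus F$, and it equals $h$ near $F$. Its Hessian on $K$ is either $0$ or $\theta'\nabla^2h+\theta''\nabla h\nabla h^{\mathsf T}\succeq0$. So $a_i:=H/g$ has the required properties. □

The Hessian of $H$ may be singular, so an arbitrary approximation of $a_i$ can destroy convexity. It can be approximated if its values (6) are kept fixed.

**Theorem 2** *Let Assumptions 1 and 2 hold. If the $g_i$ are real-analytic, the functions $a_i$ in Theorem 1 can be chosen real-analytic near $K$. If the $g_i$ are polynomials, the $a_i$ can be chosen rational, with denominators that do not vanish on $K$.*

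*Proof* The case $F=\emptyset$ is clear. Otherwise keep the notation of the previous proof and write $H=ag$. For $x\in K$ put
$$Q(v):=\nabla^2H[v,v]+\langle\nabla H,v\rangle^2+H^2|v|^2.$$
Let $D:=\max_K|x|$, $w(x):=8D^2+1+|x|^2$ and $\tilde H:=H+\varepsilon wH^2$. Then
$$\nabla^2\tilde H[v,v]=(1+2\varepsilon wH)\nabla^2H[v,v]+\varepsilon\big(2w\langle\nabla H,v\rangle^2+8H\langle\nabla H,v\rangle\langle x,v\rangle+2H^2|v|^2\big).$$
The mixed term in the last bracket is at most $16D^2\langle\nabla H,v\rangle^2+H^2|v|^2$ in absolute value. Fix $\varepsilon>0$ so small that
$$\nabla^2\tilde H[v,v]\ge\varepsilon Q(v)\quad\text{and}\quad\tilde a:=a(1+\varepsilon wH)>0\quad\text{on }K.\tag{8}$$
The product rule gives, for every $C^2$ function $e$,
$$|\nabla^2(eH^2)[v,v]|\le C\|e\|_{C^2(K)}Q(v).\tag{9}$$

Let $N\ge\max\{1,\deg\psi\}$ and $P:=q^N\psi(\nabla g/q)$. This is a polynomial in $x$ and $\nabla g$, and it is positive on $F$. Put
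$$a_0:=\frac{q^{N-1}P}{P^2+g^2}.$$
The denominator does not vanish on $K$, and $a_0=\tilde a$ on $\Sigma$ near $F$ by (6). Hence $\tilde a=a_0+gb$ with $b$ smooth near $K$.

Choose a polynomial $b_1$ close to $b$ in $C^2(K)$ and put $a_i:=a_0+gb_1$. Then $a_i>0$ on $K$ and
$$a_ig=\tilde H+a^{-2}(b_1-b)H^2.$$
This function is convex on $K$ by (8) and (9). □

*Remark 1* Polynomial multipliers do not suffice. Describe $[-1,1]\times[-1,0]$ by $g_1=(1+x_1^2)x_2$ and three affine constraints. If $H=a_1g_1$ is convex on $K$, then $H_{x_1x_1}=0$ on the top edge forces $H_{x_1x_2}=0$ there. So $a_1(x_1,0)(1+x_1^2)$ is a positive constant.

## 5 Convexity on the whole space

### 5.1 Gradients on a convex domain

For a smooth convex function on $\mathbb R^n$, the gap $\Delta$ below controls the difference of two gradients. The usual proof takes a gradient step, which may leave a convex domain. We replace that step by a chain of logarithmic length.

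**Lemma 5** *Let $\varphi$ be convex on a convex body $\Omega$, with a selection of subgradients $p$ that has modulus $\omega$. For $x,y\in\Omega$ put $\Delta:=\varphi(x)-\varphi(y)-\langle p(y),x-y\rangle$. Then, for $0<r\le1$,*
$$|p(x)-p(y)|\le C\big(\Delta/r+\omega(r)\log(e/r)\big),\tag{10}$$
$$|p(x)-p(y)|\le C\big(\Delta/r+\omega(\sqrt r)\big),\tag{11}$$
*where $C$ depends only on $\Omega$. If $\varphi$ is analytic near $\Omega$ and $p=\nabla\varphi$, there are $C,\rho>0$, depending also on $\varphi$, such that*
$$|p(x)-p(y)|\le C(\Delta/r+r)\qquad\text{whenever }|x-y|\le\rho.\tag{12}$$

*Proof* The subgradient inequalities at two points $u,u'$ give
$$0\le\varphi(u')-\varphi(u)-\langle p(u),u'-u\rangle\le|u'-u|\,\omega(|u'-u|).\tag{13}$$
Subtract an affine function so that $\varphi(y)=0$ and $p(y)=0$. Then $\varphi\ge0$, and $\varphi$ is nondecreasing from $0$ to $\Delta$ along the segment from $y$ to $x$. Fix $w\in\Omega$ and put $A(z):=\langle p(z),w-z\rangle$. For $z$ on the segment, (13) and $\varphi(z+r(w-z))\ge0$ give
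$$A(z)\ge-\Delta/r-C\omega(r).\tag{14}$$

*Proof of (10).* Let $z_k:=x+2^{-k}(y-x)$ and $\varphi_k:=\varphi(z_k)$. Then $z_{k+1}=\frac23z_{k+2}+\frac13z_k$. With $\kappa:=(1+2r)/3$,
$$z_{k+1}+r(w-z_{k+1})=(1-\kappa)z_{k+2}+\kappa\Big(z_k+\frac r\kappa(w-z_k)\Big).$$
Here $\kappa\ge1/3$ and $r/\kappa\le1$, so all these points lie in $\Omega$. Convexity, (13) and $\varphi_k\le\varphi_{k+2}$ yield
$$r\big(A(z_{k+1})-A(z_k)\big)\le\tfrac23(\varphi_{k+2}-\varphi_{k+1})-\tfrac13(\varphi_{k+1}-\varphi_k)+Cr\omega(r).$$
Sum over $0\le k<N:=\lceil\log_2(1/r)\rceil$. The differences telescope and $A(z_0)=0$, so
$$A(z_N)\le\Delta/r+CN\omega(r).$$
This bound and (14) hold for all $w$ in a ball contained in $\Omega$. Hence $|p(z_N)|\le C(\Delta/r+(N+1)\omega(r))$. Since $|p(x)-p(z_N)|\le C\omega(r)$, we obtain (10).

*Proof of (11).* Now let $z:=x+\sqrt r(y-x)$ and $\kappa:=(1-r)\sqrt r+r\ge\sqrt r$. Then
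$$z+r(w-z)=(1-\kappa)x+\kappa\Big(y+\frac r\kappa(w-y)\Big).$$
Convexity and (13) give $A(z)\le\Delta/r+C\omega(\sqrt r)$, and we conclude as before.

*Proof of (12).* Write $x=y+\ell v$ with $|v|=1$ and $0\le\ell\le\rho$, where $\rho\le1$ is small. Put
$$Q(t):=\nabla^2\varphi(y+t\ell v)[v,v]=\sum_kc_k(y,v)\ell^kt^k\ge0\qquad(0\le t\le1).$$
The Hessian is bounded and positive semidefinite on $\Omega$, so
$$|p(x)-p(y)|^2\le C\ell^2\int_0^1Q,\qquad\Delta=\ell^2\int_0^1(1-t)Q.$$
Lemma 2 and compactness give $N$ and $C$ valid for all $(y,v)$. With $M:=\max_{j\le N}|c_j|\ell^j$, they give $\sum_{k>N}|c_k|\ell^k\le C\ell M$. All norms on polynomials of degree at most $N$ are equivalent. Therefore
$$\int_0^1(1-t)Q\ge(c-C\ell)M,\qquad\int_0^1Q\le CM.$$
For small $\rho$ this gives $|p(x)-p(y)|\le C\sqrt\Delta$, which implies (12). □

**Corollary 1** *A convex function with $\alpha$-Hölder gradient on a convex body, $0<\alpha\le1$, has a convex extension to the whole space of class $C^{1,\eta_\alpha}$.*

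*Proof* Apply Lemma 1 to the tangent affine functions, with $b_z=\varphi(z)$ and $\xi_z=\nabla\varphi(z)$. Its hypothesis follows from (10). □

### 5.2 The convex description

**Theorem 3** *Let Assumptions 1 and 2 hold. There are convex $C^1$ functions $h_1,\dots,h_m$ on $\mathbb R^n$ such that $K=\{x:h_i(x)\le0,\ i\in I\}$ and*
$$h_i<0\ \text{ on }K\setminus F_i,\qquad h_i=0\ \text{ and }\ \nabla h_i=\nu_i\ \text{ on }F_i.\tag{15}$$
*If the $\nu_i$ are $\alpha$-Hölder, $0<\alpha\le1$, the $h_i$ can be chosen of class $C^{1,\eta_\alpha}$. If the $g_i$ are real-analytic, the $h_i$ can be chosen with Lipschitz gradients.*

*Proof* Fix $i$ and omit it from the notation. If $F=\emptyset$, take $h=-1$. Otherwise let $\omega$ be a modulus of continuity of $\nu$. In the first case put $\eta(r):=\omega(\sqrt r)$. In the second take $\omega(r)=Cr^\alpha$ and $\eta:=\eta_\alpha$. In the third take $\omega(r)=Cr$ and $\eta(r):=r$. For $y\in F$ and $z\in K$ put
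$$\Delta(y,z):=\langle\nu(y),y-z\rangle\ge0.$$

We claim that for all such $y,z$ there is $z'\in F$ with
$$|z'-z|\le C\Delta(y,z),\qquad|\nu(z')-\nu(y)|\le C\Big(\frac{\Delta(y,z)}r+\eta(r)\Big)\quad(0<r\le1).\tag{16}$$

*Step 1: nearby points.* Let $y,z$ lie in a ball $U$ of Lemma 3, and take $z':=z^+$. We have
$$0\le\Delta(y,z')=\Delta(y,z)-|z'-z|\langle\nu(y),d\rangle,$$
which gives the first inequality. Moreover,
$$\varphi(\Pi z)-\varphi(\Pi y)-\langle p(\Pi y),\Pi z-\Pi y\rangle=\frac{\Delta(y,z')}{\langle\nu(y),d\rangle}\le\frac{\Delta(y,z)}\gamma.$$
Since $\nu=(p+d)/|p+d|$, Lemma 5 gives the second inequality, provided in the analytic case that $|z-y|$ is small. By compactness of $F$, there is $\rho>0$ such that (16) holds with a uniform constant whenever $|z-y|\le\rho$.

*Step 2: arbitrary points.* Write $\Delta:=\Delta(y,z)$. If $\Delta$ exceeds a fixed positive constant, take $z'=y$. So we may assume that $\Delta$ is small. Fix an integer $N\ge2\operatorname{diam}(K)/\rho$ and put $z_k:=y+(k/N)(z-y)$.

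Starting from $y_0:=y$, we construct $y_k\in F$ with $|y_k-z_k|\le C_k\Delta$, where $C_k$ does not depend on $y,z$. We have $\Delta(y_0,z_1)=\Delta/N$. For $k\ge1$, the identity $z_{k+1}=2z_k-z_{k-1}$ gives
$$\Delta(y_k,z_{k+1})=2\Delta(y_k,z_k)-\Delta(y_k,z_{k-1})\le2C_k\Delta.$$
For small $\Delta$ we also have $|y_k-z_{k+1}|\le\rho$. Step 1, applied to $(y_k,z_{k+1})$, provides $y_{k+1}$. Taking $z':=y_N$ and adding the $N$ estimates for the normals proves (16).

*Step 3: construction of $h$.* For $z\in K$ let $\beta(z):=\min_{y\in F}\Delta(y,z)$, attained at $y_z$. Clearly $\beta=0$ on $F$, and (16) shows that $\beta>0$ on $K\setminus F$. Put
$$b_z:=-\beta(z)/2,\qquad\xi_z:=\nu(y_z),\qquad\ell_y(x):=\langle\nu(y),x-y\rangle.$$
For $y\in F$ and $\Delta=\Delta(y,z)$ we have $b_z-\ell_y(z)\ge\Delta/2$.

Apply (16) to $(y,z)$ and to $(y_z,z)$. The two resulting points of $F$ are within $C\Delta$ of each other. So their normals differ by at most $\omega(C\Delta)\le C(\Delta/r+\omega(r))$. Hence
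$$|\xi_z-\nu(y)|\le C\big(\Delta/r+\eta(r)\big)\qquad(0<r\le1).$$
Lemma 1 gives a convex $h\in C^{1,\eta}$ with $h\ge\ell_y$ for all $y\in F$ and $h\le-\beta/2$ on $K$. These two inequalities imply (15).

Finally, let $x\notin K$. The segment $[0,x]$ meets $\operatorname{bd}K$ at a point $y$ of some $F_i$, and $h_i(x)\ge\langle\nu_i(y),x-y\rangle>0$. So the $h_i$ describe $K$. □

### 5.3 KKT multipliers and barriers

By (15), $\operatorname{cone}\partial^*g_i(x)=\mathbb R_+\nabla h_i(x)$ on $F_i$. Thus the two descriptions have the same KKT points for every objective, and every interior point of $K$ is a Slater point of the new one.

For convex $f:\mathbb R^n\to\mathbb R$, define the set of normalized multipliers of (1) by
$$\mathcal M(\bar x):=\Big\{\lambda\in\mathbb R^m_+:\ \lambda_i=0\ (i\notin I(\bar x)),\quad0\in\partial f(\bar x)+\sum_{i\in I(\bar x)}\lambda_i\nu_i(\bar x)\Big\}.$$
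Its boundedness is due to Kabgani et al. (2017, Theorem 6). Convex duality now identifies it.

**Corollary 2** *Let Assumptions 1 and 2 hold and let $f$ be convex.*

1. *The set $\mathcal M(\bar x)$ is nonempty and is the same at every minimizer $\bar x$ of (1). It is the set of maximizers over $\mathbb R^m_+$ of the concave function $\lambda\mapsto\inf_x\big(f(x)+\sum_i\lambda_ih_i(x)\big)$, whose maximum is $\min_Kf$.*
2. *Let the $g_i$ be $C^2$, let the $a_i$ be as in Theorem 1, and let $\tau>0$. Then $f-\tau\sum_i\log(-a_ig_i)$ is convex on $\operatorname{int}K$. Each of its stationary points $x_\tau$ satisfies $f(x_\tau)\le\min_Kf+m\tau$.*

*Proof* The first part is the duality theorem for the convex program with constraints $h_i$ (Rockafellar 1970, Sect. 28).

For the second part, each $-a_ig_i$ is positive and concave on $\operatorname{int}K$, which gives convexity. Put $\lambda_i:=-\tau/(a_ig_i)(x_\tau)$. The function $f+\sum_i\lambda_ia_ig_i$ is convex on $K$ and stationary at $x_\tau$. Its value $f(x_\tau)-m\tau$ at that point is therefore a lower bound for $f$ on $K$. □

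For the unmodified barrier, which may be nonconvex, Lasserre (2011) proved that limit points of stationary points, as $\tau\to0$, are optimal.

## 6 Limits of convexification

### 6.1 An obstruction that survives auxiliary variables

**Definition 3** A *convex lift* of $K$ consists of finitely many differentiable convex functions $h_l$ on an open convex set $O\subseteq\mathbb R^n\times\mathbb R^p$, $p\ge0$, with two properties. The set $\hat K:=\{X\in O:h_l(X)\le0\ \forall l\}$ is compact and projects onto $K$, and some point satisfies all the inequalities strictly.

The Slater point is essential, since without it $\operatorname{dist}(\cdot,K)^2\le0$ would always be a description. In this section the coordinates of $\mathbb R^3$ are $(s,t,z)$, and $e:=(0,0,-1)$.

**Lemma 6** *Let $K\subset\mathbb R^3$ be a convex body with $0\in K$ and $e\in N_K(0)\subseteq\operatorname{cone}\{e,(-1,0,0)\}$. Let $x_k=(s_k,t_k,z_k)\in K$ tend to $0$, and let $v_k=(A_k,A_k',-1)\in N_K(x_k)$ be bounded, with $A_k>0$. Suppose that, for a modulus $\eta$ and positive numbers $r_k\to0$,*
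$$z_k/r_k+\eta(r_k)=o(A_k).\tag{17}$$
*Then $K$ has no convex lift of class $C^{1,\eta}$.*

*Proof* Suppose that there is one. Write $\hat v:=(v,0)$ for $v\in\mathbb R^3$. Choose $X_k\in\hat K$ above $x_k$. Passing to a subsequence, $X_k\to X$, where $X$ lies above $0$.

The vector $\hat v_k$ is normal to $\hat K$ at $X_k$. By Slater's condition,
$$\hat v_k=\sum_l\lambda^k_l\nabla h_l(X_k)$$
with bounded $\lambda^k\ge0$ supported on constraints active at $X_k$. For large $k$ these constraints are active at $X$.

Let $\Lambda$ be the closed convex cone of all $\lambda\ge0$, supported on the constraints active at $X$, such that $\sum_l\lambda_l\nabla h_l(X)=\theta(\lambda)\hat e$ for some $\theta(\lambda)\ge0$. For $\lambda\in\Lambda$, the convex function
$$R:=\sum_l\lambda_lh_l-\theta(\lambda)\langle\hat e,\cdot\rangle$$
vanishes at $X$ together with its gradient. So $R\ge0$, while $R(X_k)\le\theta(\lambda)z_k$. A step of length $r_k$ from $X_k$ against the gradient gives
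$$0\le R(X_k)-r_k|\nabla R(X_k)|+C|\lambda|r_k\eta(r_k).$$
By (17), uniformly for bounded $\lambda\in\Lambda$,
$$\sum_l\lambda_l\nabla h_l(X_k)=\theta(\lambda)\hat e+o(A_k).\tag{18}$$

Among all $\lambda\in\Lambda$ with $\lambda\le\lambda^k$, choose $\bar\lambda^k$ with the largest sum of coordinates. Put $\rho^k:=\lambda^k-\bar\lambda^k\ge0$. By (18),
$$\sum_l\rho^k_l\nabla h_l(X_k)=\hat v_k-\theta(\bar\lambda^k)\hat e+o(A_k).\tag{19}$$
The $s$-coordinate of (19) is $A_k(1+o(1))$, so $|\rho^k|\ge cA_k$.

Along a subsequence, $\rho^k/|\rho^k|\to\rho$. The vector $\zeta:=\sum_l\rho_l\nabla h_l(X)$ is normal to $\hat K$ at $X$. Dividing (19) by $|\rho^k|$ shows that the auxiliary coordinates of $\zeta$ vanish and that its $s$-coordinate is nonnegative. Hence $\zeta=\hat v$ with $v\in N_K(0)$, and the hypothesis on $N_K(0)$ forces $v\in\mathbb R_+e$. Thus $\rho\in\Lambda$.

For large $k$, the vector $\bar\lambda^k+\frac12|\rho^k|\rho$ therefore belongs to $\Lambda$ and is at most $\lambda^k$. This contradicts the choice of $\bar\lambda^k$. □

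### 6.2 The logarithm is necessary

The next two theorems use sets of the form
$$K=\{(s,t,z):\ -s\le0,\quad\varphi(s,t)-z\le0,\quad s^2+t^2+z^2-\varrho^2\le0\},\tag{20}$$
where $\varphi$ is $C^1$, convex for $0\le s\le1$, and satisfies $\varphi(0)=0$ and $\nabla\varphi(0)=0$. For small $\varrho>0$ this is a convex body with $N_K(0)=\operatorname{cone}\{e,(-1,0,0)\}$.

LICQ holds at every point of $K$. Indeed, the first two gradients are $(-1,0,0)$ and a vector close to $e$. At a point of the sphere, the radial direction is orthogonal to the first gradient if that constraint is active. It is almost orthogonal to the second if that one is active.

**Theorem 4** *Let $0<\alpha\le1$, and let $\eta$ be a modulus with $\eta(r)=o(r^\alpha\log(1/r))$ as $r\to0$. There is a convex body in $\mathbb R^3$, described by three constraints with locally $\alpha$-Hölder gradients that satisfy LICQ, which has no convex lift of class $C^{1,\eta}$. For $\alpha=1$ the constraints can be chosen $C^\infty$.*

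*Proof* Let $A$ be a smooth convex function on $\mathbb R$ vanishing on $(-\infty,0]$. Define $B$ by $B(0)=B'(0)=0$ and
$$B''(t):=\max_{0\le s\le1}\big(s^{1-\alpha}A'(t)^2-sA''(t)\big).$$
For $\alpha=1$ this means $B''=(A')^2$. Put
$$\varphi(s,t):=\frac{|s|^{1+\alpha}}{\alpha(1+\alpha)}+sA(t)+B(t).$$
For $0<s\le1$ we have $\varphi_{ss}=s^{\alpha-1}>0$ and
$$\det\nabla^2\varphi=s^{\alpha-1}(sA''+B'')-(A')^2\ge0.$$
So $\varphi$ is admissible in (20), and it has the stated smoothness. It remains to choose $A$.

Let $\chi$ and $\vartheta$ be smooth nondecreasing functions such that

- $\chi=0$ on $(-\infty,\frac12]$ and $\chi=1$ on $[\frac34,\infty)$;
- $\vartheta(u)=1/(1-u)$ for $u\le0$ and $\vartheta=2$ on $[1,\infty)$.

For $k\ge1$ and $\delta_k>0$ put
$$t_k:=2^{-k},\qquad\varepsilon_k:=\delta_k^k,\qquad\sigma_k:=\varepsilon_k^{1/\alpha},\qquad L_k:=\log(1/\delta_k).$$
Choose the $\delta_k$ successively so small that
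$$\delta_k\le t_k^2/16,\qquad\delta_k\le\sigma_{k-1}/4\ \ (k\ge2),\qquad\eta(\sigma_k)\le\varepsilon_kL_k/k^2.\tag{21}$$
The last condition can be met because $\varepsilon_kL_k=(\alpha/k)\,\sigma_k^\alpha\log(1/\sigma_k)$. Define
$$p_k(t):=\chi\Big(\frac t{t_k}\Big)\frac1{\delta_k}\vartheta\Big(\frac{t-t_k}{\delta_k}\Big),\qquad A(t):=\int_0^t\sum_k\varepsilon_kp_k.$$
Each $p_k$ is nondecreasing, and $|p_k^{(N)}|\le C_N\delta_k^{-N-1}$. Hence $A$ is convex and $C^\infty$.

On $[0,t_k]$ we have
$$p_k'\ge p_k^2,\qquad p_k(t)\le\frac1{t_k-t+\delta_k},$$
with equality in the second relation on $[\frac34t_k,t_k]$. The first condition in (21) then gives
$$A(t_k)\ge\varepsilon_k\log\frac{t_k}{4\delta_k}\ge\frac12\varepsilon_kL_k.\tag{22}$$

On $[0,t_k]$ the terms with index $j<k$ vanish. Those with $j>k$ contribute at most $\sum_{j>k}2\delta_j^{j-1}\le\sigma_k$ to $A'$. Thus $0\le A'\le\varepsilon_kp_k+\sigma_k$ and $A''\ge\varepsilon_kp_k^2$ on this interval. Substituting $s=\sigma_ku$ in the definition of $B''$, we get
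$$B''\le\varepsilon_k\sigma_kp_k^2\,\sup_{u\ge0}\,(2u^{1-\alpha}-u)+2\sigma_k^2\qquad\text{on }[0,t_k].$$
The supremum is finite. Therefore
$$B(t_k)=\int_0^{t_k}(t_k-t)B''(t)\,dt\le C\varepsilon_k\sigma_kL_k.\tag{23}$$

For large $k$, take
$$x_k:=(0,t_k,B(t_k)),\qquad v_k:=(A(t_k),B'(t_k),-1),\qquad r_k:=k\sigma_k.$$
By (21) and (23), $B(t_k)/r_k+\eta(r_k)\le C\varepsilon_kL_k/k$. This is $o(A(t_k))$ by (22), so Lemma 6 applies. □

*Remark 2* The restriction of this $\varphi$ to $[0,1]\times[-1,1]$ has no convex extension of class $C^{1,\eta}$, since one would give a convex lift of $K$. So the modulus in Corollary 1 is optimal. In particular, a $C^\infty$ convex function on a rectangle need not have a convex extension with locally Lipschitz gradient.

### 6.3 Two polynomial examples

The first example shows that the analytic case of Theorem 3 is sharp. Here we do not treat auxiliary variables.

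**Theorem 5** *Let $K$ be given by (20) with $\varphi(s,t)=s^2+st^2+t^4/6$. Then $K$ is a convex body whose polynomial constraints satisfy LICQ. It has no description by finitely many convex $C^2$ functions of $(s,t,z)$ with a Slater point.*

*Proof* We have $\varphi_{ss}=2$ and $\det\nabla^2\varphi=4s$, so $\varphi$ is convex for $s\ge0$.

Suppose that functions $h_l$ give such a description. For small $t$, the vector $(\nabla\varphi(0,t),-1)$ spans an extreme ray of the normal cone at $(0,t,t^4/6)$. It is therefore a positive multiple of the gradient of an active $h_l$. One index $l$ occurs along a sequence $t_k\downarrow0$. Then $h_l(0)=0$, and $\nabla h_l(0)$, which is nonzero by Slater's condition, is a positive multiple of $e$.

Near the origin, $\{h_l\le0\}$ is thus the epigraph of a convex $C^2$ function $\Psi$ with $\Psi(0)=0$ and $\nabla\Psi(0)=0$. In particular $\Psi\ge0$. Since $\Psi(s,0)\le s^2$ for small $s\ge0$, we have $\Psi_{ss}(0)\le2$. Moreover $\Psi(0,t_k)=t_k^4/6$ and $\Psi_s(0,t_k)=t_k^2$. Taylor's formula in $s$ gives
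$$\Psi(-t_k^2/2,\,t_k)\le\Big(\frac16-\frac12+\frac14+o(1)\Big)t_k^4<0$$
for large $k$, a contradiction. □

The second example shows that CICQ cannot be weakened to Lasserre's condition.

**Theorem 6** *Put $u:=s+t^2$ and $\varphi:=u(t^4+4ut^2+5u^2)$. For small $\varrho>0$, the set*
$$K:=\{(s,t,z):\ -z\le0,\quad\varphi-z\le0,\quad s^2+t^2+z^2-\varrho^2\le0\}$$
*is a convex body. No active gradient vanishes, and LICQ holds on $K\setminus\{0\}$. Nevertheless $K$ has no convex lift, and no positive $C^1$ multiple of $\varphi-z$ is convex on $K$.*

*Proof* Since $t^4+4ut^2+5u^2=(t^2+2u)^2+u^2$, the function $\varphi$ has the sign of $u$. Its Hessian with respect to $(s,t)$, written as a quadratic form in $du=ds+2t\,dt$ and $dt$, has the matrix
$$\begin{pmatrix}8t^2+30u&4t^3+16ut\\4t^3+16ut&2t^4+28ut^2+38u^2\end{pmatrix}.$$
The determinant is $156ut^4+888u^2t^2+1140u^3$, so the Hessian is positive definite where $u>0$.

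On any line, $\max\{0,\varphi\}$ is therefore continuous and nonnegative, vanishes on the (possibly empty) interval $\{u\le0\}$, and is convex on each remaining component. Hence it is convex, and $K$ is a convex body.

The gradients of the first two constraints have $z$-coordinate $-1$. Both constraints are active exactly on the part of the curve $x(t):=(-t^2,t,0)$ inside the ball. There their gradients are $e$ and
$$v(t):=(t^4,2t^5,-1),$$
which are independent for $t\ne0$. For small $\varrho$, this curve and the two surfaces meet the sphere transversally. This proves the claims on the gradients. Also $N_K(0)=\mathbb R_+e$ by (2).

A differentiable convex function is $C^1$. So any convex lift would be of class $C^{1,\eta}$, for some modulus $\eta$, after restriction to a small convex neighbourhood of $\hat K$. Take $t_k\downarrow0$, $x_k:=x(t_k)$ and $v_k:=v(t_k)$, and choose $r_k$ with $\eta(r_k)=o(t_k^4)$. Since $z_k=0$, condition (17) holds, and Lemma 6 excludes the lift.

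Finally, suppose that $H=a(\varphi-z)$ is convex on $K$, with $a>0$ of class $C^1$. Then $H(x_k)-H(0)-\langle\nabla H(0),x_k\rangle=0$. Letting $r\to0$ in (11) gives $\nabla H(x_k)=\nabla H(0)$. This is impossible, because $v_k$ is not parallel to $e$. □
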